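# An Elementary Algorithm for the Least Median Square Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of a theorem of Erickson, Har-Peled, and Mount on the exact computation of the LMS regression estimator. For $n$ points in $\mathbb{R}^d$, with $d$ fixed, a slab of minimum height containing $k$ of the points can be computed on a real RAM in $O(n^d\log n)$ time, with high probability. The same proof handles slabs of minimum width, and it does not assume general position. The algorithm uses sorting, median selection, and one random permutation. It never builds or maintains an arrangement.

## 1 Introduction

A single bad observation can ruin a least-squares fit. Rousseeuw's *least median-of-squares* (LMS) estimator [Rou84, RL87] avoids this by minimizing the median of the squared residuals instead of their sum. More generally, given a set $P$ of $n$ points in $\mathbb{R}^d$ and an integer $k$, one seeks a vector $\theta\in\mathbb{R}^d$ that minimizes the $k$th smallest of the numbers

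$$(q_d-\theta_1q_1-\cdots-\theta_{d-1}q_{d-1}-\theta_d)^2,\qquad q\in P.$$

Geometrically, the answer is the middle hyperplane of a slab of least vertical height that contains $k$ points. The dual problem asks for a shortest vertical segment meeting $k$ of $n$ hyperplanes. One can also measure a slab by its Euclidean width.

Edelsbrunner and Souvaine [ES90] solved the planar LMS problem in $O(n^2)$ time. For every fixed $d$, Erickson, Har-Peled, and Mount [EHM04] solved both the height and the width problem in $O(n^d\log n)$ time, with high probability. For height, they test a value by constructing an arrangement of $2n$ hyperplanes. They then sample from the $O(n^{d+1})$ critical values to trap the optimum in an interval holding only $O(n)$ of them. Finally, they maintain the 1-skeleton of the moving arrangement across this interval. For width, they fix a point on the boundary of the slab and repeat the scheme on a sphere of directions.

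Bernholt [Ber05] later gave a randomized algorithm for the height problem with the better bounds of $O(n^d)$ time and $O(n)$ space. His paper cites Chan's randomized optimization technique [Cha99], whose basic observation we also use. We have seen only its abstract and part of its bibliography, so we cannot compare the two proofs in detail, and we do not claim that using random order for LMS is new.

In this paper we reprove the exact results of [EHM04], for fixed $d$ on a real RAM, without the arrangement, the sampling of critical values, or the sweep. The reason these can be dropped is a count. There are too many critical values to list, but only $O(n^d)$ of them involve any one boundary point $p$. We can afford to list these in full for $O(\log n)$ choices of $p$. If the points are visited in random order, then with high probability only $O(\log n)$ of them improve the best slab found so far, and sorting is enough to recognize them. We do not treat the approximation algorithms or the lower bounds of [EHM04].

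The individual ingredients are known. Fixing a boundary point and testing a value in the space of directions comes from the width algorithm of [EHM04]. Visiting subproblems in random order, and solving only those that pass a test, is the starting point of [Cha99]. Our test descends to one-dimensional problems and sorts, in the manner of Johnson and Preparata [JP78], and we handle ties with a standard symbolic infinitesimal [EM90]. Our contribution is to combine these with an explicit list of candidates, so that one search routine does all the geometric work for both height and width.

Section 2 fixes notation, and Section 3 contains the algorithm and its analysis.

## 2 Nomenclature and Notation

Throughout, $1\le k\le n$, and $d\ge2$ is a constant. (For $d=1$, sort the points and examine each run of $k$ consecutive ones.) We work on a real RAM, with square roots in the case of width. A time bound holds *with high probability* if, for every constant $c>0$, it holds with probability at least $1-n^{-c}$, where the hidden constant depends on $c$ and $d$.

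A *slab* is a set $\{x : a\le\langle u,x\rangle\le a+t\}$ with $u\neq0$ and $t\ge0$. Its *width* is $t/\|u\|$. Its *height* is $t/|u_d|$, or infinity if $u_d=0$. We use *size* for whichever measure is being minimized, and we set

$$\begin{aligned}
\nu(u)&=|u_d|, & U&=\{u: u_d=1\} &&\text{for height,}\\
\nu(u)&=\|u\|, & U&=\{u:\|u\|=1\} &&\text{for width.}
\end{aligned}$$

In both cases $\nu$ satisfies the triangle inequality. Every slab of finite size can be written with $u\in U$, and its size is then $t$.

For $p\in P$, $u\in U$, and $t\ge0$, let

$$B(p,u,t)=\{x: 0\le\langle u,x-p\rangle\le t\}.$$

We call $t$ *feasible for $p$* if some $B(p,u,t)$ contains at least $k$ points of $P$. Any value larger than a feasible one is also feasible. Let $t_p$ be the infimum of the feasible values, or infinity if there are none.

Suppose a slab with normal $u\in U$ and size $t$ contains $k$ points. If $p$ minimizes $\langle u,p\rangle$ among these points, then $B(p,u,t)$ contains them too. The optimal size is therefore $\min_p t_p$.

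We use two textbook facts besides sorting. First, the median of a list can be found in linear time [BFP+73]. Second, a polyhedral cone in $\mathbb{R}^{d+1}$ that contains no line is generated by its extreme rays [Sch86, Chapter 8]. That is, every nonzero vector in the cone is a finite sum of nonzero vectors in the cone, each satisfying $d$ linearly independent defining inequalities with equality.

## 3 Exact Algorithms

**Lemma 3.1** *Given $p\in P$, we can list a set $C_p$ of $O(n^d)$ nonnegative numbers in $O(n^d)$ time, such that if $t_p$ is finite, then $t_p$ belongs to $C_p$ and is feasible for $p$.*

*Proof:* Consider the following $2n+d$ homogeneous linear equations in $(v,s)\in\mathbb{R}^{d}\times\mathbb{R}$:

$$\langle v,q-p\rangle=0,\quad \langle v,q-p\rangle=s\quad(q\in P),\qquad v_i=0\quad(1\le i\le d).$$

Any $d$ independent equations determine a nonzero solution $(v,s)$ up to scaling. Whenever $\nu(v)>0$, put $|s|/\nu(v)$ into $C_p$. Since $C_p$ is finite, it suffices to show that for every feasible $t$, it contains a feasible value that is at most $t$.

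Suppose $K=P\cap B(p,u,t)$ has at least $k$ points, and fix a closed orthant containing $u$. Consider the cone of all $(v,s)$ such that $v$ lies in this orthant and $0\le\langle v,q-p\rangle\le s$ for every $q\in K$. This cone contains $(u,t)$. It lies in an orthant of $\mathbb{R}^{d+1}$, so it contains no line. Hence $(u,t)=\sum_j(v^j,s^j)$, where each term lies in the cone and solves $d$ independent equations from our list. By the triangle inequality,

$$\sum_j s^j=t=t\,\nu(u)\le t\sum_j\nu(v^j).$$

Every $s^j$ is nonnegative, and some $\nu(v^j)$ is positive. So some term $(v,s)$ has $\nu(v)>0$ and $s\le t\,\nu(v)$. The vector $u'=v/\nu(v)$ lies in $U$; for height, this holds because the orthant forces $v_d\ge0$. The value $t'=s/\nu(v)\le t$ belongs to $C_p$, and $B(p,u',t')$ contains $K$. ∎

**Lemma 3.2** *Given $p\in P$ and $t\ge0$, we can decide in $O(n^{d-1}\log n)$ time whether $t_p\le t$, and if so, find a slab $B(p,u,t)$ containing at least $k$ points. We can decide whether $t_p<t$ within the same bound.*

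*Proof:* Each $q\in P$ defines two affine functions of $u$, namely $\langle u,q-p\rangle$ and $t-\langle u,q-p\rangle$. At least one of them is nonnegative, and both are exactly when $q\in B(p,u,t)$. So we must decide whether at least $n+k$ of these $2n$ functions are nonnegative at some point of $U$.

Let $S$ be any flat or sphere of dimension $m\ge1$. We show how to maximize the number of nonnegative functions over $S$ in $O(n^m\log n)$ time. The case $S=U$, with $m=d-1$, gives the first claim.

Say that a function *cuts* $S$ if it vanishes at some but not all points of $S$. Since $S$ is connected, every other function has constant sign on $S$. If no function cuts $S$, any point is optimal. Otherwise, some zero of a cutting function is optimal. To see this, walk in $S$ from an optimal point toward such a zero, and stop as soon as any cutting function vanishes. No nonnegative function becomes negative on the way.

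If $m=1$, then $S$ is a line or a circle, and each cutting function has at most two zeros on it. Sort the zeros and visit them in order, handling coincident zeros together. A function changes sign only at its own zeros, so we obtain all the counts with $O(n)$ updates. This takes $O(n\log n)$ time.

If $m>1$, the zeros in $S$ of a cutting function form either a single point, where we count directly, or a flat or sphere of dimension $m-1$, where we recurse. There are at most $2n$ such sets, so the time is $O(n^m\log n)$.

It remains to decide whether $t_p<t$. If $t=0$, the answer is no. Otherwise, we run the same procedure on $t-\varepsilon$, for a symbolic $\varepsilon>0$. Each geometric test involves $O(1)$ of the functions: it asks whether a function cuts $S$, what sign it has at a point, or in what order zeros occur. After clearing denominators and squaring out roots, such a test is settled by the signs of $O(1)$ polynomials in $\varepsilon$ of bounded degree. For small $\varepsilon$, a nonzero polynomial has the sign of its lowest nonzero coefficient, so each test still takes constant time. There are finitely many tests, so the symbolic run agrees with the real run for all sufficiently small $\varepsilon>0$. It therefore answers yes exactly when $t_p<t$. ∎

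**Theorem 3.3** *Let $P$ be any set of $n$ points in $\mathbb{R}^d$, with $d$ fixed, and let $1\le k\le n$. Among the slabs containing at least $k$ points of $P$, one of minimum height and one of minimum width can be computed in $O(n^d\log n)$ time, with high probability. The output is always correct.*

*Proof:* Start with any horizontal slab containing $P$, and let $t$ always denote the size of the current slab. Visit the points $p\in P$ in uniformly random order, and do the following for each.

1. Test whether $t_p<t$. If not, go on to the next point.
2. List $C_p$, and find its smallest feasible value $t_p$ by binary search. Replace the current slab by the slab found for that value.

At the end $t=\min_p t_p$, so the current slab is optimal. By Lemma 3.2, Step 1 takes $O(n^d\log n)$ time in total.

The binary search does not sort $C_p$. In each round, it selects the median of the remaining values and tests it with Lemma 3.2. If the median is feasible, we save its slab and discard all values at least as large. Otherwise, we discard all values at most as large. By Lemma 3.1, the last slab saved has size $t_p$. Each round at least halves the list, so the selections take $O(n^d)$ time in total, and the $O(\log n)$ tests take $O(n^{d-1}\log^2n)$ time. One execution of Step 2 thus takes $O(n^d)$ time.

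Finally, we count the executions of Step 2. Rank the points by $t_p$, breaking ties in a fixed way. Step 2 runs only at a point whose rank is smaller than that of every earlier point. Let $R_n$ be the number of such points in a random order of $n$ points. The last point is one of them with probability $1/n$, independently of the relative order of the others. Since $R_0=0$, induction gives

$$\mathbf{E}\big[2^{R_n}\big]=\Big(1+\frac1n\Big)\,\mathbf{E}\big[2^{R_{n-1}}\big]=n+1.$$

By Markov's inequality, $R_n\ge(c+1)\log_2(n+1)$ with probability at most $(n+1)^{-c}$. So with high probability, Step 2 also takes $O(n^d\log n)$ time in total. ∎

**Corollary 3.4** *Let $H$ be any set of $n$ non-vertical hyperplanes in $\mathbb{R}^d$, with $d$ fixed, and let $1\le k\le n$. A shortest vertical segment meeting at least $k$ of them can be computed in $O(n^d\log n)$ time, with high probability.*

*Proof:* Represent the hyperplane $x_d=q_1x_1+\cdots+q_{d-1}x_{d-1}+q_d$ by the point $q$. For $x\in\mathbb{R}^{d-1}$, let $u=(x,1)$. The segment from $(x,a)$ to $(x,a+t)$ meets the hyperplane exactly when $a\le\langle u,q\rangle\le a+t$. Vertical segments of length $t$ thus correspond to slabs of height $t$, and Theorem 3.3 applies. ∎

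Vertical hyperplanes do not arise in regression, but they can be allowed in Corollary 3.4. A vertical segment meets one exactly when $0\le\langle u,w\rangle\le0$, for a fixed vector $w$. This is again a pair of homogeneous linear inequalities of which at least one always holds, so both lemmas go through with these pairs included. Only the starting solution changes. Apply the search of Lemma 3.2 to the vertical hyperplanes alone, to find a vertical line lying in as many of them as possible. Take the shortest segment of this line that meets all the non-vertical hyperplanes, or a single point if there are none. If this segment meets $k$ hyperplanes, start from it. Otherwise no solution exists.

## References

[Ber05] T. Bernholt. Computing the least median of squares estimator in time $O(n^d)$. In *Computational Science and Its Applications (ICCSA 2005)*, LNCS 3480, pages 697–706. Springer, 2005.

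[BFP+73] M. Blum, R. W. Floyd, V. Pratt, R. L. Rivest, and R. E. Tarjan. Time bounds for selection. *J. Comput. Syst. Sci.*, 7:448–461, 1973.

[Cha99] T. M. Chan. Geometric applications of a randomized optimization technique. *Discrete Comput. Geom.*, 22:547–567, 1999.

[EHM04] J. Erickson, S. Har-Peled, and D. M. Mount. On the least median square problem. In *Proc. 20th ACM Sympos. Comput. Geom.*, pages 273–279, 2004. Journal version in *Discrete Comput. Geom.*, 36:593–607, 2006. Our description follows a preliminary version.

[EM90] H. Edelsbrunner and E. P. Mücke. Simulation of simplicity: A technique to cope with degenerate cases in geometric algorithms. *ACM Trans. Graph.*, 9:66–104, 1990.

[ES90] H. Edelsbrunner and D. L. Souvaine. Computing least median of squares regression lines and guided topological sweep. *J. Amer. Statist. Assoc.*, 85:115–119, 1990.

[JP78] D. S. Johnson and F. P. Preparata. The densest hemisphere problem. *Theoret. Comput. Sci.*, 6:93–107, 1978.

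[RL87] P. J. Rousseeuw and A. M. Leroy. *Robust Regression and Outlier Detection*. Wiley, 1987.

[Rou84] P. J. Rousseeuw. Least median of squares regression. *J. Amer. Statist. Assoc.*, 79:871–880, 1984.

[Sch86] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
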